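\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tX}{\tilde{X}}

\begin{document}
\title{The Private Key Capacity of Pairwise-Independent Networks with Anchored Curious Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob wish to generate a key in a pairwise-independent network (PIN) with the help of relays and a public channel. The key must be hidden from Eve and from each of several coalitions of curious relays. Xu, Ding and Dai found the capacity for two hops, non-colluding relays and no sources shared between relays. We allow an arbitrary graph and call a curious relay \emph{anchored} at a user if at least half of its total link weight, measured in mutual information, lies on its links to that user. If every curious relay is anchored and no coalition mixes relays anchored at different users, the private key capacity is the largest flow that a single orientation of the graph supports after the removal of any one coalition. The formula extends to series, parallel and minimum-cut compositions of such networks, and further relays may be curious if their links are light enough. The capacity can lie strictly below the cut-set bound. In these networks, if any $t$ curious relays may collude, it is at least $(t+2)/(2t+2)$ times that bound, and the constant is sharp. The converse holds for every PIN. We also find the capacity for discrete memoryless sources without pairwise independence, provided that each curious relay shares at least as much information with Bob as with all remaining terminals together.
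\end{abstract}

\section{Introduction}\label{i}
In a pairwise-independent network (PIN) \cite{ye2007,nitinawarat2010}, each link of a graph supplies its two ends with correlated observations, independently of the other links. It is a special case of the source model for key agreement \cite{maurer1993,ahlswede1993,csiszar2000,csiszar2004}, and it describes both reciprocal fading channels and networks of point-to-point key distribution links. When all relays are trusted, the key capacity between two users is the minimum cut \cite{nitinawarat2010}. When one known set of relays must be kept ignorant of the key, the private key theorem of Csisz\'ar and Narayan \cite{csiszar2004} gives the minimum cut of the graph without that set.

Less is known when one key must be hidden from several sets of relays at once. Xu, Ding and Dai \cite{xu2015} (see also \cite{xu2016}) considered $M$ non-colluding relays, each linked only to Alice and Bob. Improving the scheme of \cite{lai2012}, they proved that the capacity is
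\begin{equation}\label{xdd}
\sum_{i=1}^M I_i-\max_i I_i ,
\end{equation}
where $I_i$ is the smaller of the two link weights at relay $i$. This is the \emph{cut-set bound}: the minimum cut left after removing the worst relay.

Related questions have been studied in secure network coding \cite{cai2011}, on directed networks without a public channel. Cui, Ho and Kliewer \cite{cui2013} showed that the cut-set bound can fail for nonuniform or restricted wiretap sets, and used key cancellation at intermediate nodes. Huang \emph{et al.} \cite{huang2013} showed that the problem can be as hard as multiple unicast. Che \emph{et al.} \cite{che2013} treated routing-only schemes against eavesdropping nodes, and Sayyari and Langberg \cite{sayyari2026} treated key dissemination under vertex-connectivity assumptions. With public discussion, Poostindouz and Safavi-Naini \cite{poostindouz2019} studied PINs with one wiretapper holding side information. For an arbitrary family of wiretap sets, it is known when two users can obtain a one-symbol key \cite{mizuki2011,ando2026}. These results do not determine the private key rate against several coalitions.

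This paper extends \eqref{xdd} in three ways.
\begin{itemize}
\item Theorem \ref{main} gives the capacity on an arbitrary graph, with relay-to-relay links and collusion. Its basic hypothesis is that each curious relay has at least half of its link weight on links to one user, and that no coalition mixes the two kinds of relays. The model of \cite{xu2015} always satisfies this hypothesis. The theorem also covers compositions of such networks and additional curious relays with light links.
\item Theorem \ref{converse} gives an upper bound for every PIN. It expresses the fact that a link cannot serve one coalition at full weight in one direction and another coalition at full weight in the other, when both coalitions are merged with the same user. It can be strictly smaller than the cut-set bound, even when all relays are curious and none collude.
\item Theorem \ref{general} gives the capacity without pairwise independence, when every curious relay shares at least as much information with Bob as with all remaining terminals together.
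\end{itemize}
We do not determine the capacity of every PIN. Proposition \ref{limits} shows that our formula can fail when its hypotheses are dropped.

Several tools are borrowed. The converse builds on the argument of \cite{csiszar2004}, which extracts a vector of discussion rates from a protocol; our point is that one such vector serves all coalitions simultaneously. Orientations are familiar from undirected multicast \cite{li2004} and its connection with key agreement \cite{chan2011}. The achievability proof uses generic linear codes as in \cite{koetter2003,cai2011}, within the agreement-and-distillation plan of \cite{xu2015}.

\section{Pairwise Independent Network Model}\label{ii}
The terminals are the vertices of a finite loopless multigraph $G$. Two of them are the users, Alice ($A$) and Bob ($B$), and the rest are relays. Each link $e=uv$ carries a pair $(Y_{e,u},Y_{e,v})$ of finite-valued random variables, and the pairs on different links are mutually independent. The \emph{weight} of $e$ is $c_e=I(Y_{e,u};Y_{e,v})$. Terminal $u$ observes $n$ i.i.d.\ copies of $X_u=(Y_{e,u}:e\ni u)$. We write $X_W=(X_u:u\in W)$, and $r(W)=\sum_{u\in W}r_u$ for a real vector $r$. Logarithms are to base two.

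A family $\cT$ of sets of relays, called \emph{coalitions}, is given. It contains the empty set, which stands for Eve. A relay is \emph{curious} if it belongs to a coalition and \emph{trusted} otherwise. All terminals follow the protocol. A \emph{network} is a triple $(G,c,\cT)$.

\begin{itemize}
\item Each terminal $u$ may use independent finite-valued randomness $\omega_u$; put $\tX_u=(X_u^n,\omega_u)$. The terminals speak in a fixed order for finitely many rounds. In round $l$ the speaker $u$ announces a function $F_l$ of $(\tX_u,F^{l-1})$. The transcript is $F$. Alice and Bob then compute $K_A,K_B\in\cK$ from $(\tX_A,F)$ and $(\tX_B,F)$, respectively.

\item A rate $R$ is \emph{achievable} if a sequence of protocols satisfies $\Pr(K_A\ne K_B)\to0$, $\liminf\frac1n\log|\cK|\ge R$ and
\begin{equation}\label{secrecy}
\log|\cK|-H(K_A|F,X_T^n)=o(n)\qquad\text{for all }T\in\cT .
\end{equation}
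This combines the uniformity and secrecy conditions of \cite{xu2015}. The \emph{private key capacity} $C_K$ is the largest achievable rate. Secrecy is \emph{strong} if the left side of \eqref{secrecy} tends to zero. Our schemes use no private randomness.

\item A \emph{cut} is a set $S$ of terminals with $A\in S$ and $B\notin S$. Its weight is that of the links leaving it, and $\lambda=\lambda(G)$ is the minimum cut weight. The \emph{cut-set bound} is $U=\min_{T\in\cT}\lambda(G-T)$. The total weight of the links touching $T$ is denoted by $w(T)$.

\item An \emph{orientation} $x$ divides each weight $c_e$ into two nonnegative capacities, one for each direction. Let $x_T(S)$ be the capacity directed out of the cut $S$ on links that do not touch $T$. Thus $\min_Sx_T(S)$ is the maximum flow from Alice to Bob that $x$ supports in $G-T$.

\item A curious relay is \emph{anchored} at a user if its links to that user carry at least half of its total link weight. A network is \emph{anchored} if its curious relays can be partitioned into a set $\cC_A$ of relays anchored at Alice and a set $\cC_B$ of relays anchored at Bob, with every coalition inside $\cC_A$ or inside $\cC_B$. Nothing is required of the trusted relays.
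\end{itemize}

We use three ways of composing a network $G$ from networks $G_1$ and $G_2$. In each of them $\cT=\cT_1\cup\cT_2$, apart from the option stated for the second.
\begin{itemize}
\item \emph{Parallel composition} identifies the two Alices and the two Bobs.
\item \emph{Series composition} identifies the Bob of $G_1$ with the Alice of $G_2$. The result is a relay $h$, and $\{h\}$ may be added to $\cT$.
\item $G$ is a \emph{splice} of $G_1$ and $G_2$ if it has a minimum cut $S$ that splits no coalition, such that $G_1$ arises by contracting the complement of $S$ into Bob and $G_2$ arises by contracting $S$ into Alice. Loops are deleted, parallel links are kept, and each part retains the coalitions on its own side.
\end{itemize}

\section{Private Key Capacity of the PIN Model}\label{iii}
Define
\begin{equation}\label{Gamma}
\Gamma=\max_{x}\ \min_{T\in\cT}\ \min_{S}\ x_T(S).
\end{equation}
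With one flow for each coalition, this is a linear program of size polynomial in $|\cT|$ and the size of $G$.

\begin{theorem}\label{main}
Suppose that a network is anchored, or is built from anchored networks by finitely many parallel compositions, series compositions and splices. Then
\[
C_K=\Gamma .
\]
Moreover, neither $C_K$ nor $\Gamma$ changes if any number of sets $T$ of relays, each with $w(T)\le\lambda-\Gamma$, are added to $\cT$. In both statements, every rate below $\Gamma$ is achievable with strong secrecy.
\end{theorem}

For a set $N$ of terminals containing exactly one user, let $\Theta_N$ be the right side of \eqref{Gamma} with the minima restricted to coalitions $T\subseteq N$ and to cuts that do not split $N$. Put $\Theta=\min_N\Theta_N$. Clearly $\Gamma\le\Theta$.

\begin{theorem}\label{converse}
For every PIN and every family of coalitions, $C_K\le\Theta\le U$.
\end{theorem}

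\begin{Remark}
In the model of \cite{xu2015}, every relay is anchored at the user on its heavier link, and the nonempty coalitions are single relays. Directing all links from Alice towards Bob shows that $\Gamma$ equals \eqref{xdd}.
\end{Remark}

The achievability part shows that $\Gamma=\Theta$ for the networks of Theorem \ref{main}, and attains this rate by linear announcements of the relays. The converse part gives one user all observations in $N$ and reads an orientation off an arbitrary protocol.

\subsection{Proof of Achievability}
Algorithm 1 summarizes the scheme.

\begin{figure}[htbp]
\hrulefill

{\bf Algorithm 1:} Key Generation from an Orientation

\hrulefill

Step 1: Key Agreement
\begin{itemize}
\item The two ends of every link turn their observations into a link key, regarded as a string of symbols of $\F_q$.
\item Each relay announces linear combinations of its own symbols, as prescribed by Lemmas \ref{base} and \ref{compose}. Alice and Bob obtain a common vector $L$ of rate close to $\lambda$.
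\end{itemize}
Step 2: Key Distillation
\begin{itemize}
\item Alice and Bob apply a fixed public linear map to $L$ and keep the output, of rate close to $\Gamma$.
\end{itemize}
\hrulefill
\end{figure}

We use the following standard consequence of Slepian--Wolf coding and privacy amplification \cite{ahlswede1993,bennett1995,csiszar2011}. A random universal hash function works on average for each $j$, so one function works for all $j$.

\begin{lemma}\label{standard}
Let $(X,Y,Z_1,\dots,Z_m)$ be a discrete memoryless source and let $0<R<\min_jH(X|Z_j)-H(X|Y)$. There are functions $F$ and $K\in\{0,1\}^{\lfloor nR\rfloor}$ of $X^n$ such that $K$ is recoverable from $(Y^n,F)$ with exponentially small error probability and, for every $j$, the law of $(K,F,Z_j^n)$ is exponentially close in total variation to one in which $K$ is uniform and independent of $(F,Z_j^n)$.
\end{lemma}

For keys of $O(n)$ bits, exponentially small total variation implies strong secrecy \cite[Lemma 1]{csiszar2004}.

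\subsubsection{Key Agreement}
Suppose first that the weights are integers and that link $e$ holds $c_e$ independent uniform symbols of $\F_q$, known to both ends. Let $\xi$ be the vector of all symbols. In a \emph{linear scheme}, each relay announces a linear function of its own symbols and the users are silent. Define
\[
\cZ=\{\xi:\text{all announcements vanish}\},\qquad
\cZ_T=\{\xi\in\cZ:\xi=0\text{ on the links touching }T\}.
\]
A linear map $L$ on $\cZ$ is \emph{common} if it agrees on $\cZ$ with a linear function $L_A$ of Alice's symbols and with a linear function $L_B$ of Bob's symbols. In that case $L_A-L_B$ is a linear function of the announcements, so both users can compute $L_A(\xi)$ for every $\xi$. The scheme has \emph{profile} $(a,b)$ if there is a common surjection $L:\cZ\to\F_q^a$ with $\dim L(\cZ_T)\ge b$ for all $T\in\cT$.

Call a network with rational weights \emph{tight} if there is a rational $b\ge0$ with the following properties.
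\begin{itemize}
\item[(T1)] $\Theta\le b$.
\item[(T2)] Some orientation supports a flow of value $\lambda$ in $G$, and a flow of value $b$ in $G-T$ for every $T\in\cT$.
\item[(T3)] For some positive integer $k$ with $kc$ and $kb$ integral, and for all large $q$, the network with weights $kc$ has a linear scheme of profile $(k\lambda,kb)$.
\end{itemize}
Properties (T1) and (T2) imply $b=\Gamma=\Theta\le\lambda$. Tightness is preserved by exchanging the users. By repeating a scheme we may replace $k$ by any multiple, so we rescale and suppress $k$ in the next two proofs.

\begin{lemma}\label{base}
A network with rational weights is tight if $\{A\}$ is a minimum cut and all curious relays are anchored at Bob.
\end{lemma}

\begin{IEEEproof}
Let $N$ consist of Bob and the curious relays, and put $b=\Theta_N$, so that (T1) holds. Contract $N$ to a sink and take a rational orientation attaining $\Theta_N$. After scaling, it is a digraph of unit arcs. For every $T$ it has $b$ arc-disjoint paths from $A$ to the sink that avoid the links touching $T$. We may direct all links at $A$ outwards and all links at the sink inwards.

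\emph{Raising the flow to $\lambda$.} Let $f$ be a maximum integral flow in this digraph, and let $S$ be the set reachable from $A$ in its residual graph. The flow uses every arc leaving $S$ and no arc entering $S$. If its value is below $\lambda$, then some arc enters $S$. Reverse all arcs entering $S$.

For every $T$, there are still $b$ paths as above. To see this, take the old paths and keep the part of each that starts with its last arc leaving $S$. Precede this part by the initial segment of the path of $f$ that uses the same arc. These initial segments are arc-disjoint and lie inside $S$. They avoid the links touching $T$, because all such links end at the sink. The new paths therefore have the required properties and use no reversed arc.

After the reversal $f$ is still a flow. Either it can be augmented, or it is still maximum and its reachable set is strictly larger. Repeating the step thus leads to a digraph that also has $\lambda$ arc-disjoint paths. No arc at $A$ or at the sink is ever reversed.

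\emph{Undoing the contraction.} Suppose that $d_v$ arcs enter the curious relay $v$. Since $v$ is anchored, it has at least $d_v$ unit links to Bob. Direct $d_v$ of them towards Bob, and ignore all other unit links inside $N$. The resulting digraph $D$ has $\lambda$ arc-disjoint paths from Alice to Bob, and each $D-T$ has $b$ such paths. This proves (T2). In $D$, no arc leaves Bob, and every arc leaving a curious relay ends at Bob.

\emph{The announcements.} Each arc holds one symbol. Every relay announces as many linear combinations of the symbols on its arcs as it has entering arcs. Regard all coefficients as distinct indeterminates. They form a matrix with one row for each combination and one column for each arc. If a set of rows can be labelled by distinct arcs, each incident with the relay that owns the row, then the corresponding minor is a nonzero polynomial. Indeed, the product of the labelled entries occurs in it with coefficient $\pm1$. We use finitely many such minors, so for large $q$ the coefficients can be chosen to make all of them nonzero.

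First label the rows of each relay by its entering arcs. The labels are exactly the arcs that do not end at Bob. Hence, for $\xi\in\cZ$, Bob's symbols determine the symbols on all arcs. The map $L$ that returns Alice's $\lambda$ symbols is therefore common.

Next fix $T$ and $p$ arc-disjoint paths from Alice to Bob in $D-T$. Consider only the rows of relays outside $T$, labelled as before. Whenever a label lies on one of the paths, replace it by the next arc of that path. The labels remain distinct and incident with the correct relays. Let $J$ be the new set of labels. It contains none of the $p$ first arcs. It also contains no arc touching $T$, since the paths avoid $T$ and all arcs leaving $T$ end at Bob.

Assign arbitrary values to the $p$ first arcs, and zero to every other symbol outside $J$. The symbols on $J$ can then be chosen so that all rows outside $T$ vanish. The rows of $T$ vanish because all their symbols are zero. Thus $\dim L(\cZ_T)\ge p$. Taking $T=\emptyset$ and $p=\lambda$ shows that $L$ is surjective, and taking $p=b$ gives (T3).
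\end{IEEEproof}

We also need a \emph{generic projection}. Given $a'\le a$ and a bounded number of subspaces $\Lambda\subseteq\F_q^a$, for large $q$ there is a linear surjection $\varphi:\F_q^a\to\F_q^{a'}$ with $\dim\varphi(\Lambda)=\min\{a',\dim\Lambda\}$ for each of them. Again, this asks only that finitely many nonzero polynomials do not vanish.

\begin{lemma}\label{compose}
Parallel compositions, series compositions and splices of tight networks are tight.
\end{lemma}

\begin{IEEEproof}
Let $\lambda_i,b_i,\cZ^i,L^i$ belong to $G_i$.

\emph{Parallel composition.} Here $\lambda=\lambda_1+\lambda_2$. Put $b=\min\{b_1+\lambda_2,\lambda_1+b_2\}$. Using the two orientations and the two schemes side by side gives (T2) and (T3). For (T1), take a set $N$ attaining $\Theta(G_1)$. The union of a cut of $G_1$ not splitting $N$ and a minimum cut of $G_2$ is a cut of $G$ not splitting $N$. Hence $\Theta(G)\le b_1+\lambda_2$, and symmetrically $\Theta(G)\le\lambda_1+b_2$.

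In the remaining two cases, each $G_i$ arises from $G$ by contracting a set into one user. Taking preimages of $N$ and of the cuts shows that $\Theta(G)\le\Theta(G_i)$. So (T1) holds with $b=\min\{b_1,b_2\}$.

\emph{Series composition.} Here $\lambda=\min\{\lambda_1,\lambda_2\}\ge b$, and the two orientations together give (T2). Choose projections $\varphi_i:\F_q^{\lambda_i}\to\F_q^\lambda$ that are generic for the spaces $L^i(\cZ^i_T)$. The relay $h$ writes $L^1$ and $L^2$ in terms of its own symbols and announces $\varphi_1L^1-\varphi_2L^2$. On the new space $\cZ$, the map $L=\varphi_1L^1=\varphi_2L^2$ is common. Since $\varphi_2L^2$ is surjective on $\cZ^2$, every vector of $\cZ^1$ extends to a vector of $\cZ$. Thus $L$ is surjective, and for $T\in\cT_1$ the space $L(\cZ_T)=\varphi_1L^1(\cZ^1_T)$ has dimension at least $b$. The case $T\in\cT_2$ is symmetric. If $\{h\}$ is added to $\cT$, take $b=0$ instead. Then (T1) holds with $N$ the vertex set of $G_2$.

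\emph{Splice.} Here $\lambda_1=\lambda_2=\lambda$. Let $\delta$ be the set of links of the minimum cut. Both orientations direct $\delta$ entirely towards Bob, because they support flows of value $\lambda$. They therefore combine into one orientation of $G$. The flow of value $\lambda$ in $G_1$ saturates $\delta$, so scaling down its paths supplies any smaller amounts to the links of $\delta$. Hence every flow in $G_2-T$ extends to a flow in $G-T$. The same holds with the parts exchanged, which gives (T2).

Each $L^i$ maps onto $\F_q^\lambda$ and is a linear function of the $\lambda$ symbols $\xi_\delta$. It is thus an invertible function of $\xi_\delta$, and we may take $L^1=L^2=\xi_\delta$. Let every relay make the announcements prescribed in its own part. Then $\cZ$ consists of the pairs of vectors from $\cZ^1$ and $\cZ^2$ that agree on $\delta$. The map $L=\xi_\delta$ is common and surjective, and $L(\cZ_T)=L^i(\cZ^i_T)$ for $T\in\cT_i$. This gives (T3).
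\end{IEEEproof}

Moving an anchored relay to the side of its user does not increase the weight of a cut. An anchored network therefore has a minimum cut that contains $\cC_A$ and avoids $\cC_B$. Along this cut it is the splice of two networks covered by Lemma \ref{base}, one of them with the users exchanged. Consequently, \emph{every network with rational weights that satisfies the hypothesis of Theorem \ref{main} is tight.}

\subsubsection{Key Distillation}
Now let the weights be real. Fix the way in which the network is composed and the users at which its relays are anchored. The hypothesis of Theorem \ref{main} is then a finite system of homogeneous linear inequalities in $c$ with integer coefficients. Add the equation $c_e=0$ for each link of weight zero. Rational points are dense in the resulting cone. So, for every $\epsilon\in(0,1)$, it contains a rational $c'$ with $(1-\epsilon)c\le c'\le c$. Both $\Gamma$ and $\Theta$ are monotone and homogeneous in the weights, whence
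\[
\Gamma(c)\ge\Gamma(c')=\Theta(c')\ge(1-\epsilon)\Theta(c).
\]
It follows that $\Gamma=\Theta$.

Take the scheme and the orientation for $c'$, and let primes denote quantities computed from $c'$. For any set $T$ of relays, $\cZ_T$ has codimension at most $kw'(T)$ in $\cZ$. Hence $\dim L(\cZ_T)\ge k(\lambda'-w'(T))$. Likewise, the orientation supports a flow of value at least $\lambda'-w'(T)$ in $G-T$. If $w(T)\le\lambda-\Gamma$, this value is at least $\Gamma-\epsilon\lambda$.

Let $\cT'$ be $\cT$ together with any such added sets. We have shown that \eqref{Gamma}, computed for $\cT'$, is at least $\Gamma-\epsilon\lambda$ for every $\epsilon$, and so equals $\Gamma$. We have also shown that
\[
d=\min_{T\in\cT'}\dim L(\cZ_T)\ge k(\Gamma-\epsilon\lambda).
\]
Take $q$ to be a large power of two, and choose a projection $\varphi$ onto $\F_q^d$ that is generic for the spaces $L(\cZ_T)$, $T\in\cT'$. The key of one run of the scheme is $\varphi(L_A(\xi))$.

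{\bf Analysis of the key rate:} Apply Lemma \ref{standard}, with constant $Z_1$, to each link of positive weight, obtaining $\lfloor n(1-\epsilon)c_e\rfloor$ key bits. These suffice for $\lfloor n(1-\epsilon)/(k\log q)\rfloor$ runs. The users agree except with exponentially small probability, and the limiting rate is at least $(1-\epsilon)(\Gamma-\epsilon\lambda)$.

{\bf Analysis of the secrecy constraints:} Fix $T\in\cT'$ and reveal to it the observations at both ends of every link touching $T$. Up to exponentially small total variation, all link keys agree at their two ends, and the keys of the other links are uniform and independent of the revealed data and of the discussion used to make the link keys. Given the relay announcements, the vector $\xi$ of each run is then uniform on a coset of $\cZ_T$, independently across runs. Since $\varphi L$ maps $\cZ_T$ onto $\F_q^d$, the key is conditionally uniform. Thus every rate below $\Gamma$ is achievable with strong secrecy against $\cT'$.

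\subsection{Proof of Converse}
The main step does not use pairwise independence. Let $B\in N$ and $A\notin N$, and let $V$ be the set of terminals outside $N$. Define
\begin{align*}
\cB_N&=\{r\in\mathbb{R}^V:\ r(V)=H(X_V|X_N),\ \ r(W)\le H(X_W|X_N)\text{ for all }W\subseteq V\},\\
\Phi_N&=\max_{r\in\cB_N}\ \min_{T\in\cT,\,T\subseteq N}\ \min_{W:\,A\in W\subseteq V}\ \bigl[H(X_W|X_T)-r(W)\bigr].
\end{align*}
The set $\cB_N$ is the base polytope of a polymatroid. By a theorem of Edmonds \cite{edmonds1970}, it is the convex hull of the vectors
\begin{equation}\label{greedy}
r^\pi_u=H(X_u|X_N,X_{<u}),\qquad u\in V,
\end{equation}
where $\pi$ ranges over the linear orders of $V$ and ${<}u$ denotes the predecessors of $u$. In particular, $\cB_N$ is compact and its vectors are nonnegative.

\begin{lemma}\label{onevector}
For any joint distribution of finite-valued observations $X_u$, we have $C_K\le\Phi_N$.
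\end{lemma}

\begin{IEEEproof}
Fix a protocol and an order of $V$. Let $\tau_u$ be the set of rounds in which $u$ speaks. For $u\in V$ define
\[
nr_u=\sum_{l\in\tau_u}H(F_l|F^{l-1},\tX_N)+H(\tX_u|F,\tX_N,\tX_{<u})-H(\omega_u).
\]
This definition involves no coalition. A message sent from $N$ is determined by $\tX_N$ and the earlier messages. Therefore
\[
nr(V)=H(F|\tX_N)+H(\tX_V|F,\tX_N)-H(\omega_V)=nH(X_V|X_N).
\]

Let $W\subseteq V$ and let $Z$ be any function of $\tX_N$. The chain rule gives
\[
H(\tX_W|Z)=\sum_lI(\tX_W;F_l|F^{l-1},Z)+H(\tX_W|F,\tX_N)+I(\tX_W;\tX_N|F,Z).
\]
If the speaker of round $l$ lies in $W$, the $l$th term of the sum equals $H(F_l|F^{l-1},Z)$, which is at least $H(F_l|F^{l-1},\tX_N)$. The other terms are nonnegative. Also, $H(\tX_W|F,\tX_N)\ge\sum_{u\in W}H(\tX_u|F,\tX_N,\tX_{<u})$. Hence
\begin{equation}\label{key}
H(\tX_W|Z)-H(\omega_W)-nr(W)\ge I(\tX_W;\tX_N|F,Z).
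\end{equation}
The choice $Z=\tX_N$ shows that $r\in\cB_N$. For $T\subseteq N$ and $A\in W$, the choice $Z=X_T^n$ gives
\begin{align*}
n\bigl[H(X_W|X_T)-r(W)\bigr]&\ge I(K_A;K_B|F,X_T^n)\\
&\ge H(K_A|F,X_T^n)-H(K_A|K_B)\\
&\ge(1-o(1))\log|\cK|-o(n),
\end{align*}
by \eqref{secrecy} and Fano's inequality. The same $r$ works for all $T$ and $W$, so every achievable rate is at most $\Phi_N$.
\end{IEEEproof}

We now specialize to a PIN. For an order $\pi$ of $V$, let $x^\pi$ direct each link inside $V$ entirely from its later end to its earlier end, and each link between $V$ and $N$ entirely into $N$. Links inside $N$ are directed arbitrarily. We claim that, for $A\in W\subseteq V$ and $T\subseteq N$,
\begin{equation}\label{identity}
H(X_W|X_T)-r^\pi(W)=x^\pi_T(W).
\end{equation}
By independence, the left side is a sum over links. A link with both ends or neither end in $W$ contributes zero. Consider $e=uv$ with $u\in W$ and $v\notin W$.
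\begin{itemize}
\item If $v\in V$, its contribution is $H(Y_{e,u})-H(Y_{e,u}|Y_{e,v})=c_e$ when $v$ precedes $u$, and zero otherwise.
\item If $v\in N$, its contribution is $c_e$ when $v\notin T$, and zero otherwise.
\end{itemize}
This proves \eqref{identity}.

Write an optimal $r\in\cB_N$ as a convex combination of the vectors \eqref{greedy}, and let $x$ be the same combination of the orientations $x^\pi$. The sets $W$ above are exactly the cuts that do not split $N$. Thus $C_K\le\Phi_N\le\Theta_N$. By Fano's inequality the capacity is unchanged when the users are exchanged, so the same bound holds when $N$ contains Alice.

Finally, choose a coalition $T$ and a cut $S$ of $G-T$ that attain $U$, and let $N$ be the set of all terminals outside $S$. Then $\Theta_N\le\max_xx_T(S)=U$. This proves Theorem \ref{converse}.

For the networks of Theorem \ref{main} we showed that $\Theta=\Gamma$. Adding coalitions cannot increase the capacity, so Theorem \ref{main} follows as well.

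\subsection{Comparison with the Cut-Set Bound}
The first example uses the secrecy requirement of \cite{xu2015}: every relay is curious and none collude.

\begin{Example}\label{triangles}
Let $m\ge8$ and take relays $a_1,\dots,a_m$, $b_1,\dots,b_m$, $v_1,v_2$. For each $j$, the links $Aa_j$, $Ab_j$, $a_jb_j$ have weight $1$, and the links $a_jv_1$, $b_jv_2$ have weight $2$. The links $v_1B$ and $v_2B$ have weight $2m$. Then $\lambda=2m$.

First let the nonempty coalitions be $\{v_1\}$ and $\{v_2\}$. Both relays are anchored at Bob. Let $y$ be the total capacity directed from the $a_j$ to the $b_j$. The flow without $v_1$ is at most $m+y$, and the flow without $v_2$ is at most $2m-y$. Dividing each link $a_jb_j$ evenly and directing the others towards Bob gives $\Gamma=3m/2$. Every other relay has total link weight $4\le\lambda-\Gamma$ and may be made curious too. With all relays individually curious,
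\[
C_K=\tfrac32m,\qquad\text{whereas}\qquad U=2m-1 .
\]
Without the relay-to-relay links the capacity would be zero. Such links were set aside in \cite{xu2015} as unable to raise the rate; the example shows that they can be essential.
\end{Example}

\begin{corollary}\label{ratio}
Consider a network covered by Theorem \ref{main} in which $\cT$ consists of all sets of at most $t$ curious relays. Then
\[
\frac{t+2}{2t+2}\,U\le C_K\le U .
\]
For every $t\ge1$, an anchored network attains the lower bound.
\end{corollary}

\begin{IEEEproof}
Give each curious relay the vertex capacity $U/(t+1)$, as in multiroute flows \cite{kishimoto1996}. Consider a set of links and curious relays that separates the users. If it contains at most $t$ relays, its links have weight at least $U$. Otherwise its relays have capacity at least $U$. So there is a flow $f$ of value $U$ that sends at most $U/(t+1)$ through each curious relay.

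If $f$ sends the net amount $f_e$ along $e$ in one direction, give that direction the capacity $(c_e+f_e)/2$ and the other direction $(c_e-f_e)/2$. Every cut of $G-T$ has weight at least $U$, and the net flow across it is at least $U-tU/(t+1)$. Hence $\Gamma\ge\frac12\bigl(U+\frac{U}{t+1}\bigr)$, which is the lower bound.

For equality, join Alice and $t+1$ trusted relays $u_i$ in a complete graph with unit weights. Connect each $u_i$ to Bob through its own curious relay $v_i$, using two links of weight $t+1$. Then $U=t+1$. Removing all curious relays except $v_i$ shows that an optimal orientation directs capacity at least $\Gamma$ into $u_i$ within the complete graph. Summing over $i$ gives $(t+1)\Gamma\le\binom{t+2}{2}$.
\end{IEEEproof}

For $t=1$ the constant is $3/4$, and Example \ref{triangles} approaches it with no trusted relay. There is no loss on series--parallel graphs, meaning those built from single links by series and parallel compositions.

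\begin{corollary}
If $G$ is series--parallel between the users, any subset of the relays is curious, and none collude, then $C_K=U$.
\end{corollary}

\begin{IEEEproof}
Every relay is the junction of one series composition, so Theorem \ref{main} applies. For a single link, $U=b$. Under series and parallel composition, $U$ obeys the recursions found for $b$ in Lemma \ref{compose}. Thus $U=\Gamma$ for rational weights, and by continuity for all weights.
\end{IEEEproof}

Neither of the two conditions in the definition of an anchored network can simply be omitted.

\begin{proposition}\label{limits}
(a) There is a PIN with $C_K>\Gamma$ in which every curious relay is anchored, but coalitions mix the two kinds. (b) There is a PIN with $C_K<\Gamma$ in which the curious relays do not collude, but are not anchored.
\end{proposition}

\begin{IEEEproof}
In both examples, every link is a uniform bit known to its two ends.

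(a) Take the paths $A\,p_i\,u_i\,s_i\,B$ for $i=1,2$, the link $u_1u_2$, and the coalitions $\{p_1,s_2\}$ and $\{p_2,s_1\}$. Removing either coalition leaves one path between the users. The two paths cross $u_1u_2$ in opposite directions, so $\Gamma=1/2$. As in \cite{mizuki2011,ando2026}, let each relay announce the sum of its bits. The sum of Alice's bits is common. It equals one on the indicator vector of the surviving path, which lies in $\cZ_T$. Hence $C_K\ge1$.

(b) For $i,j\in\{1,2\}$, take the links $Aa_i$ and $b_jB$ and the paths $a_i\,v_{ij}\,b_j$. The four relays $v_{ij}$ are individually curious. Directing all links towards Bob gives $\Gamma=2$. Suppose that rate $2$ is achievable, and write $K=K_A$.

Merge $v_{ij}$ into $a_i$, treating their shared bits as private randomness. Six terminals remain, joined by eight $n$-bit strings: $\alpha_i$ on $Aa_i$, $y_{ij}$ on $a_ib_j$, and $\beta_j$ on $b_jB$. The key is secret from each $(F,y_{ij})$. Let $\xi$ denote all eight strings and $\xi_u$ those at $u$. Given the strings on the links leaving a set of terminals and any initial part of $F$, the data inside and outside the set are independent \cite[Lemma 2.2]{ahlswede1993}. This has two consequences.

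First, $I(\xi;F_l|F^{l-1})=I(\xi_u;F_l|F^{l-1})$ when $u$ speaks in round $l$. Summing over the rounds gives
\begin{equation}\label{local}
I(\xi;F)\le\sum_uI(\xi_u;F).
\end{equation}
Second, the entropy of $K$ given $F$ and the strings on any cut is at most $H(K_A|K_B)$. The cut $\{A\}$, \eqref{secrecy} and Fano's inequality then give $\log|\cK|=2n+o(n)$, so this entropy is $o(n)$.

Suppose that the strings on a cut are $Z$ and a pair $P$, where $Z$ is empty or is one $y_{ij}$. Then $I(K;P|F,Z)\ge2n-o(n)$, and therefore
\begin{equation}\label{pair}
H(P|F,Z)=2n-o(n),\qquad H(P|K,F,Z)=o(n).
\end{equation}
Apply this to the cuts with strings $(\alpha_1,\alpha_2)$, $(\beta_1,\beta_2)$, $(\alpha_{3-i},y_{i1},y_{i2})$ and $(\beta_{3-j},y_{1j},y_{2j})$.

By the second relation in \eqref{pair}, up to entropy $o(n)$, the pair $(K,F)$ determines all $\alpha_i$ and $\beta_j$, and together with $y_{11}$ it determines $y_{12}$, $y_{21}$ and then $y_{22}$. Thus $H(\xi|F)\le3n+o(n)$, that is, $I(\xi;F)\ge5n-o(n)$. By the first relation, $I(\xi_A;F)$ and $I(\xi_B;F)$ are $o(n)$, and the two strings $y_{ij}$ at each of the other four terminals have joint entropy $2n-o(n)$ given $F$. Each of these terminals holds three strings, so it has $I(\xi_u;F)\le n+o(n)$. The right side of \eqref{local} is then at most $4n+o(n)$, a contradiction.
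\end{IEEEproof}

\section{Key Generation from General Sources}\label{iv}
In this section we drop pairwise independence and show that Lemma \ref{onevector} remains tight when the curious relays are anchored at Bob in an information-theoretic sense.

\subsection{Model}
The observations $X_u$ now have an arbitrary joint distribution on finite alphabets. Protocols, coalitions and capacity are as in Section \ref{ii}. Let $\cC$ be the set of curious relays, and let $V$ consist of Alice and the trusted relays. Put $N=\cC\cup\{B\}$ and $P=V\cup\cC$. We assume
\begin{equation}\label{anchor}
I(X_v;X_B)\ge I(X_v;X_{P\setminus\{v\}})\qquad\text{for all }v\in\cC .
\end{equation}
For a PIN, this says exactly that every curious relay is anchored at Bob.

\begin{theorem}\label{general}
Under \eqref{anchor}, for every family $\cT$ of coalitions,
\[
C_K=\max_{r\in\cB_N}\ \min_{T\in\cT}\ \min_{W:\,A\in W\subseteq V}\ \bigl[H(X_W|X_T)-r(W)\bigr],
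\]
and every smaller rate is achievable with strong secrecy. If there are no trusted relays, then
\[
C_K=\min_{T\in\cT}I(X_A;X_B,X_{\cC}|X_T).
\]
\end{theorem}

The right side of the first formula is $\Phi_N$, so the converse is Lemma \ref{onevector}. The second formula is the case $V=\{A\}$. It remains to prove achievability.

\subsection{Random Binning Algorithm}
Every terminal except Bob announces a bin index of its observation. We need the following form of a standard fact about random binning (compare \cite{yassaee2014}), and include its short proof.

\begin{lemma}\label{binning}
Given $r_u\ge0$ for $u\in P$, there are functions $F_u$ of $X_u^n$, each with at most $\lceil2^{nr_u}\rceil$ values, such that for every $Q\subseteq P$ and every subvector $Z$ of the observations,
\[
\frac1nH(F_Q|Z^n)\ \longrightarrow\ \mu(Q,Z):=\min_{W\subseteq Q}\bigl[H(X_W|Z)+r(Q\setminus W)\bigr].
\]
\end{lemma}

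\begin{IEEEproof}
Every choice of functions satisfies $H(F_Q|Z^n)\le n\mu(Q,Z)+|P|$, since $F_W$ is a function of $X_W^n$. Now choose all bin indices independently and uniformly. A tuple of sequences that agrees with $X_Q^n$ exactly at the terminals of $W$ receives the same indices with probability at most $2^{-nr(Q\setminus W)}$. By Jensen's inequality, the average of $H(F_Q|Z^n)$ over the binning is at least
\[
-\mathbb{E}\log\sum_{W\subseteq Q}p(X_W^n|Z^n)\,2^{-nr(Q\setminus W)}
\ \ge\ \mathbb{E}\min_{W\subseteq Q}\bigl[-\log p(X_W^n|Z^n)+nr(Q\setminus W)\bigr]-|P|.
\]
By the law of large numbers in $L^1$, this is $n\mu(Q,Z)-o(n)$. The finitely many deficits $n\mu(Q,Z)+|P|-H(F_Q|Z^n)$ are thus nonnegative and have mean $o(n)$. Some binning makes their sum $o(n)$.
\end{IEEEproof}

{\bf Key agreement:} Take $r\in\cB_N$ attaining $\Phi_N$, and extend it to $P$ by $r_v=H(X_v|X_B)$ for $v\in\cC$. The terminals announce the indices $F=F_P$ of Lemma \ref{binning}. For $W\subseteq V$ and $J\subseteq\cC$,
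\[
H(X_{W\cup J}|X_{P\setminus(W\cup J)},X_B)\le H(X_J|X_B)+H(X_W|X_{V\setminus W},X_N)\le r(J)+r(W).
\]
The last step uses $r(W)=H(X_V|X_N)-r(V\setminus W)$ and $r(V\setminus W)\le H(X_{V\setminus W}|X_N)$. Hence $\mu(P,X_B)=H(X_P|X_B)$, and
\begin{equation}\label{bob}
H(X_A^n|F,X_B^n)\le nH(X_P|X_B)-H(F|X_B^n)=o(n).
\end{equation}

{\bf Analysis of the secrecy constraints:} Fix $T\in\cT$ and put $Q=P\setminus T$. The coalition knows $F_T$ already, so
\[
H(X_A^n|F,X_T^n)=nH(X_A|X_T)+H(F_Q|X_A^n,X_T^n)-H(F_Q|X_T^n).
\]
The last entropy is at most $nr(Q)+|P|$. Applying Lemma \ref{binning} to the middle term gives
\[
\frac1nH(X_A^n|F,X_T^n)\ge\min_{W'\subseteq Q}\bigl[H(X_{W'\cup\{A\}}|X_T)-r(W')\bigr]-o(1).
\]
Since $r_A\ge0$, the minimum is attained by a set containing $A$. Write it as $W\cup J$ with $A\in W\subseteq V$ and $J\subseteq\cC\setminus T$. By \eqref{anchor},
\[
H(X_J|X_W,X_T)\ge\sum_{v\in J}H(X_v|X_{P\setminus\{v\}})\ge r(J).
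\]
Removing $J$ therefore does not increase the bracket, and
\begin{equation}\label{coalition}
H(X_A^n|F,X_T^n)\ge n\Phi_N-o(n)\qquad\text{for all }T\in\cT .
\end{equation}

{\bf Key distillation:} Fix a large $n$ and repeat the discussion on independent blocks. Apply Lemma \ref{standard} to the block variables $X=X_A^n$, $Y=(F,X_B^n)$ and $Z_T=(F,X_T^n)$, $T\in\cT$. By \eqref{bob} and \eqref{coalition}, every rate below $\Phi_N$ is achieved with strong secrecy. This proves Theorem \ref{general}.

\section{Conclusion}\label{v}
We have found the private key capacity of anchored PINs on arbitrary graphs and of their compositions, extending the two-hop theorem of Xu, Ding and Dai. The capacity is the best flow that one orientation guarantees against all coalitions. In these networks, with up to $t$ colluding relays, its worst ratio to the cut-set bound is exactly $(t+2)/(2t+2)$. The same converse is tight for general discrete sources whose curious relays satisfy \eqref{anchor}. For PINs outside the class of Theorem \ref{main}, the upper bound of Theorem \ref{converse} remains valid, but the general capacity problem is open.

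\end{document}
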